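# MINIMAX EXPONENTS FOR POTENTIAL FUNCTIONS OF ONE-DIMENSIONAL GIBBS STATES OBSERVED THROUGH A KNOWN MEMORYLESS CHANNEL

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

A Gibbs state on the full shift over a finite alphabet is observed through a known memoryless channel with linearly independent output laws. Its normalized potential is unknown and lies in a known Hölder ball. We determine the exponent of the minimax rate, locally at every potential, for the sup-norm and for the $L^p$ norms with $1\le p\le 2$. The exponent solves a pressure equation, and a single estimator attains it throughout the ball, up to a factor $n^{o(1)}$. For $p\le2$ the pressure is the growth rate of a complex interpolation norm. At an iid source it reduces to an extremal problem for $r\times r$ matrix functions, where $r$ is the size of the alphabet. At such a source, unless an explicit symmetry holds, the exponent for $p\le 2$ is strictly larger than the one obtained by balancing bias and variance word by word.

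*Key Words and Phrases:* Gibbs state, potential function, noisy channel, minimax rate, complex interpolation

*Running Title:* Potential Functions of Hidden Gibbs States

## 1. Introduction and Background

Let $A=\{1,\dots,r\}$ with $r\ge2$, let $\Sigma^+=A^{\{0,1,\dots\}}$, and let $\sigma$ be the shift. Each Hölder function $f$ on $\Sigma^+$ has a Gibbs state $\mu_f$, the law of a stationary sequence $X=(X_0,X_1,\dots)$. Among the Hölder potentials with a given Gibbs state, exactly one satisfies

$$(1.1)\qquad \sum_{a\in A}e^{f(ax)}=1,\qquad x\in\Sigma^+.$$

For this potential, $e^{f(x)}$ is the conditional probability of $x_0$ given $x_1,x_2,\dots$.

Ji [9] estimated $e^f$ from $X_0,\dots,X_{n-1}$ by a ratio of block frequencies with step-length of order $\log n$. He obtained a polynomial rate in the sup-norm and raised the question of the best exponent. We study that question when $X$ is hidden. Given $X$, the observations $Y_0,\dots,Y_{n-1}$ are independent, and $Y_t$ has law $W_{X_t}$. Here $W_1,\dots,W_r$ are probability laws on an arbitrary measurable space. Misread symbols, missing symbols and additive Gaussian noise are examples.

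Lalley and Nobel [12] showed that noise can make it impossible to recover a trajectory, and asked whether estimation remains possible. For hidden Gibbs processes, consistency of likelihood and Bayesian methods is proved in [14] and [13]. Finite truncations of a context tree can be recovered under small noise [4]. The nonparametric theory of hidden Markov models [6], [7] allows unknown noise, but its models have a Markov hidden sequence. These works do not give minimax rates for a hidden source of unbounded memory.

Theorem 2.2 gives the minimax exponent for every known memoryless channel under which the model is identifiable, in the sup-norm and in $L^p$ for $1\le p\le2$. Theorem 2.3 evaluates it. The main difficulty lies in the case $p\le2$, which includes the relative entropy loss. Inverting the channel correlates the errors attached to different words, and Theorem 6.1 shows that these correlations change the exponent. To use them, one needs parameters that are exponentially small in the word length and can be estimated with negligible bias. Block probabilities lack the first property, and differences of conditional probabilities are awkward for the second. We use Boolean cumulants [18] relative to a Markov chain of slowly growing order. This is a signed analogue of Lalley's regenerative representation [11].

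We now fix the setting. Constants $C$ depend only on $r,\rho,K$ and the channel, and may change from line to line.

(1) **Parameter space:** Fix $0<\rho<1$ and $K>\log r$, and put $\beta=\log(1/\rho)$. Let $\mathrm{var}_m f$ be the largest oscillation of $f$ on a cylinder $[w]$ with $w\in A^m$. Set

$$\|f\|_\rho=\|f\|_\infty+\sup_{m\ge0}\rho^{-m}\,\mathrm{var}_mf,\qquad \mathcal H_K=\{f \text{ real}:\ (1.1)\text{ holds},\ \|f\|_\rho<K\}.$$

This set is totally bounded in the sup-norm. An *estimator* is a measurable function of the observations with values in $\mathcal H_K$, and its loss is $\|\hat f-f\|_{L^p(\mu_f)}$. Some regularity of $\hat f$ must be required when $p<\infty$, because distinct Gibbs states are mutually singular. The square of the $L^2$ loss is comparable to the relative entropy rate $\int(f-\hat f)\,d\mu_f$.

Suppose two probabilities $\mu,\mu'$ agree within a factor 2 on cylinders of length $M$. Approximation by a function of $M$ coordinates gives

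$$(1.2)\qquad \|f-f'\|_{L^p(\mu)}\le 2\|f-f'\|_{L^p(\mu')}+6K\rho^M,\qquad f,f'\in\mathcal H_K.$$

(2) **Interactions and mixing:** Let $\mu=\mu_f$ with $f\in\mathcal H_K$, and let $w=w_0\cdots w_{m-1}$. Then

$$(1.3)\qquad \min_{[w]}f\le\log\frac{\mu[w]}{\mu[w_1\cdots w_{m-1}]}\le\max_{[w]}f.$$

Define $U_\mu(w)=\log\mu[w]$ for $m=1$, and for $m\ge2$ define

$$U_\mu(w)=\log\frac{\mu[w]\,\mu[w_1\cdots w_{m-2}]}{\mu[w_0\cdots w_{m-2}]\,\mu[w_1\cdots w_{m-1}]}.$$

Telescoping and (1.3) give

$$(1.4)\qquad \log\mu[w]=\sum_I U_\mu(w_I),\qquad |U_\mu(w)|\le K\rho^{m-1},$$

where $I$ runs over the nonempty intervals of positions in $w$. Summing over the intervals that cross a given bond, we get

$$(1.5)\qquad C^{-1}\mu[v]\mu[w]\le\mu[vw]\le C\mu[v]\mu[w].$$

We also use exponential mixing (see the proofs of Proposition 1.14 and Theorem 1.25 in [2]). There are $C$ and $\gamma<1$, depending only on $r,\rho,K$, such that

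$$(1.6)\qquad |P(E\cap E')-P(E)P(E')|\le C\gamma^jP(E)P(E')$$

whenever $E$ depends on the sites up to $t$ and $E'$ on the sites after $t+j$. Since the channel is memoryless, (1.6) also holds for $Y$.

(3) **The channel:** Put $\lambda=r^{-1}\sum_aW_a$ and identify $W_a$ with its density relative to $\lambda$. Thus $\sum_aW_a(y)=r$. Our assumptions are:

(A1) $f\in\mathcal H_K$, with $\rho$ and $K$ known;

(A2) $W_1,\dots,W_r$ are known and linearly independent.

Linear independence says that the matrix $G_{ab}=\int W_aW_b\,d\lambda$ is positive definite. It is necessary for identifiability. Indeed, if $\sum_a\eta_aW_a=0$, then the two iid sources with marginals $r^{-1}\pm\epsilon\eta_a$ have the same output law.

(4) **The information matrix:** For $\eta:A^m\to\mathbb C$ write $W\eta(y)=\sum_w\eta(w)\prod_tW_{w_t}(y_t)$. For a strictly positive probability $\mu$ on $A^m$, define a real symmetric matrix $J$ by

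$$(1.7)\qquad u^*Ju=\int\frac{|W(u\mu)|^2}{W\mu}\,d\lambda^m=E\,\big|E(u(X)\mid Y)\big|^2,$$

where $X$ has law $\mu$ and $Y$ is its output. By (A2), $J$ is invertible. Put $V=J^{-1}$. For a product of two measures, $J$ and $V$ are tensor products.

When $\mu$ is the $m$-block marginal of $\mu_f$, we write $J_m,V_m$. We have $J_m(w,w)\le\mu[w]$. Also $J_m\ge C^{-m}I$, because $W\mu\le r^m$, $\mu[w]\ge e^{-Km}$ and $G>0$. Hence

$$(1.8)\qquad (1-e^{-K})^{-m}\le 1/\mu[w]\le V_m(w,w)\le C^m.$$

## 2. Construction of Estimators with the Optimal Exponent

Let $\mu$ be a strictly positive probability on $A^m$. A *field* is a map $F:A^m\to\mathbb C^D$, with $D$ arbitrary, regarded as a matrix with rows $F(w)$. Let $\|F\|_p$ be the $L^p(\mu)$ norm of the Euclidean length $|F(w)|$. Let $\|F\|_J$ be the operator norm of $J^{1/2}F$. Then

$$(2.1)\qquad \|F\|_J\le1\iff FF^*\le V,\qquad \|F\|_J\le\|F\|_\infty,\qquad |F(w)|\le V(w,w)^{1/2}\|F\|_J.$$

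One may think of $FF^*$ as the covariance of a random perturbation of the source. The Hölder condition limits $\|F\|_\infty$, the data detect $\|F\|_J$, and the loss is $\|F\|_p$.

For $1\le p\le\infty$ and $0\le\theta\le1$, let $\Phi(\theta)$ be the least constant such that

$$(2.2)\qquad \|F\|_p\le\Phi(\theta)\,\|F\|_\infty^{1-\theta}\,\|F\|_J^{\theta}\quad\text{for all fields }F.$$

As before, a subscript $m$ refers to the $m$-block marginal of $\mu_f$.

**Lemma 2.1.** *Under (A1) and (A2), the limit $\mathcal P_{p,f}(\theta)=\lim_m m^{-1}\log\Phi_m(\theta)$ exists, and $\Phi_m(\theta)\le C\exp(m\mathcal P_{p,f}(\theta))$. The equation*

$$(2.3)\qquad \mathcal P_{p,f}(2\Lambda)=(1-2\Lambda)\,\beta$$

*has a unique solution $\Lambda=\Lambda_p(f)\in(0,\frac12)$. The map $f\mapsto\Lambda_p(f)$ is continuous on $\mathcal H_K$ in the sup-norm.*

Our main result is the following.

**Theorem 2.2.** *Assume (A1) and (A2), and let $1\le p\le2$ or $p=\infty$.*

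(i) *The estimator $\hat f_n$ of Procedure 2.4 satisfies, for all $f\in\mathcal H_K$ and all $n\ge C$,*

$$E_f\|\hat f_n-f\|_{L^p(\mu_f)}\le n^{-\Lambda_p(f)}\exp\big(C\sqrt{\log n\,\log\log n}\,\big).$$

(ii) *For every nonempty $\mathcal U\subset\mathcal H_K$ that is relatively open in the sup-norm,*

$$\inf_{\hat f}\ \sup_{f\in\mathcal U}E_f\|\hat f-f\|_{L^p(\mu_f)}=n^{-\inf_{\mathcal U}\Lambda_p+o(1)}.$$

Shrinking $\mathcal U$ to a point shows that $\Lambda_p(f)$ is the local minimax exponent at $f$.

To evaluate the pressure $\mathcal P_{p,f}$, introduce two norms on square matrices $B$ indexed by $A^m$:

$$\|B\|_{(0)}=\sup_{\|F\|_\infty\le1}\|BF\|_p,\qquad \|B\|_{(1)}=\sup_{\|F\|_J\le1}\|BF\|_p=\|BV^{1/2}\|_p.$$

For $0<\theta<1$, let $N(\theta)$ be the norm of the identity matrix in Calderón's interpolation space [3] between them. That is,

$$(2.4)\qquad N(\theta)=\inf\ \Big(\sup_{t\in\mathbb R}\|B(it)\|_{(0)}\Big)^{1-\theta}\Big(\sup_{t\in\mathbb R}\|B(1+it)\|_{(1)}\Big)^{\theta}.$$

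The infimum is over bounded continuous matrix functions on the strip $0\le\mathrm{Re}\,z\le1$ that are analytic inside and satisfy $B(\theta)=I$.

**Theorem 2.3.** *Assume (A1) and (A2).*

(i) *We have $\Lambda_\infty(f)=\beta/(2\beta+\alpha(f))$, where $\alpha(f)=\lim_m m^{-1}\log\max_wV_m(w,w)$. If $\mu_f$ is iid, then $\alpha(f)=\log\max_aV_1(a,a)$.*

(ii) *For $1\le p\le2$, $0<\theta<1$ and every $m$,*

$$\big|\mathcal P_{p,f}(\theta)-m^{-1}\log N_m(\theta)\big|\le C/m.$$

*If $\mu_f$ is iid, then $\mathcal P_{p,f}(\theta)=\log N_1(\theta)$.*

In the iid case only the centre of the neighbourhood is iid. The competing sources have unbounded memory.

**Construction of the estimator.** Put

$$M=\lceil\beta^{-1}\log n\rceil,\qquad k=\big\lceil\sqrt{\log n\log\log n}\,\big\rceil,\qquad \ell=\lfloor c_0\log n\rfloor,$$

$$c_1=\tfrac13\min(\tfrac1{10},c_0\beta),\qquad j_0=\lceil2/c_1\rceil,\qquad R=2\lceil\log^2n\rceil+1.$$

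The small constant $c_0$ is fixed in Lemma 4.1. Choose a finite set $\mathcal N\subset\mathcal H_K$ that is $1/n$-dense for the distance

$$\|f-f'\|_\infty+\max_{|w|=\ell}|\mu_f[w]-\mu_{f'}[w]|.$$

Real functions on words of length at most $M$ form an algebra under the product

$$(a\star b)(w)=\sum_{w=w'w''}a(w')b(w'').$$

Its unit $\mathbf 1$ is the indicator of the empty word, and $a^{-1}$ will denote the inverse in this algebra. Write $a_m$ for the restriction of $a$ to $A^m$. The norm $\|a\|_\star=\sum_m\|a_m\|_\infty$ is submultiplicative.

**Procedure 2.4.** Cut the sample into $1+Rj_0$ segments of common length $n'\asymp n/\log^2n$, separated by gaps of length $\lfloor\sqrt n\rfloor$. Below, "ave" is the average over all windows in one segment.

*Step 1 (pilot).* Let $\chi_a=\sum_b(G^{-1})_{ab}W_b$. From the first segment compute

$$\check\mu[w]=\mathrm{ave}_t\prod_{i<\ell}\chi_{w_i}(Y_{t+i}),\qquad |w|=\ell.$$

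Choose $\bar f\in\mathcal N$ to minimize $\max_{|w|=\ell}|\check\mu[w]-\mu_{\bar f}[w]|$, and put $\bar\mu=\mu_{\bar f}$.

*Step 2 (reference chain).* Let $\mu^0$ be the stationary Markov chain of order $k-1$ with the same $k$-block probabilities as $\bar\mu$. Put $\bar q(w)=\bar\mu[w]/\mu^0[w]$. In the remaining steps, $V_m$ and all norms are computed from $\mu^0$.

*Step 3 (cumulants).* Let $\pi_m(y)$ be the vector of posterior probabilities of the words in $A^m$, given the output block $y$, under $\mu^0$. Each remaining segment gives a function $\tilde d$, with $\tilde d_0=0$ and

$$\tilde d_m=V_m\,\mathrm{ave}_t\,\pi_m(Y_t,\dots,Y_{t+m-1})-\bar q_m.$$

Arrange these segments in $R$ groups of size $j_0$. From each group form

$$\tilde\kappa=\mathbf 1-\sum_{j=0}^{j_0}(-1)^j\,\bar q^{-1}\star\tilde d^{(1)}\star\bar q^{-1}\star\cdots\star\tilde d^{(j)}\star\bar q^{-1}.$$

*Step 4 (shrinkage).* For $1\le m\le M$ choose a real matrix $B_m$ minimizing

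$$(2.5)\qquad \rho^m\|I-B\|_{(0)}+n^{-1/2}\|B\|_{(1)}.$$

For $w\in A^m$, take the median of the $R$ values of $(B_m\tilde\kappa_m)(w)$. Truncate it to the interval $\bar\kappa(w)\pm n^{-c_1}$, where $\bar\kappa=\mathbf 1-\bar q^{-1}$. Call the result $\hat\kappa(w)$, and set $\hat\kappa_0=0$.

*Step 5 (potential).* Put $\hat q=(\mathbf 1-\hat\kappa)^{-1}$, $\hat\mu[w]=\hat q(w)\mu^0[w]$, and

$$f^\sharp(x)=\log\big(\hat\mu[x_0\cdots x_{M-1}]/\hat\mu[x_1\cdots x_{M-1}]\big).$$

Let $\hat f_n$ be a point of $\mathcal N$ nearest to $f^\sharp$ in $L^p(\mu^0)$. If $\hat q$ is not everywhere positive, let $\hat f_n=\bar f$.

Step 3 is a higher-order bias correction of the kind developed in [16]. Lemma 2.1 and Theorem 2.3 are proved in Section 3, and Theorem 2.2 in Sections 4 and 5.

## 3. Exponential Growth of the Interpolation Constants

Let $\Delta(\theta)$ be the $L^p(\mu)$ norm of $w\mapsto V(w,w)^{\theta/2}$. Testing (2.2) on a constant field, and using (2.1), we get

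$$(3.1)\qquad 1\le\Phi(\theta)\le\Delta(\theta).$$

The field $F=V^{1/2}$ shows that $\Phi(\theta)=\Delta(\theta)$ if $p=\infty$ or $\theta=1$.

**Lemma 3.1.** *If $\Gamma^{-1}\le\mu'/\mu\le\Gamma$ on $A^m$, then replacing $\mu$ by $\mu'$ changes each of $\Phi,N,\Delta$ by a factor of at most $\Gamma^3$. Under products of measures, $\Delta$ is multiplicative and $\Phi$ is supermultiplicative.*

*Proof.* The substitution $F'=F\mu/\mu'$ leaves the numerator in (1.7) unchanged. It therefore changes each of $|F(w)|$, $\|F\|_p$, $\|F\|_\infty$ and $\|F\|_J$ by a factor of at most $\Gamma$. This proves the first claim for $\Phi$. For $\Delta$, use also $V(w,w)^{1/2}=\sup_F|F(w)|/\|F\|_J$. For $N$, conjugate $B(z)$ by the substitution, which fixes $I$.

The last claim holds because $V$ is a tensor product and the three norms in (2.2) are multiplicative on fields $F_1\otimes F_2$. ∎

*Proof of Lemma 2.1.* By (1.5) and Lemma 3.1, $\Phi_{m+m'}\ge C^{-1}\Phi_m\Phi_{m'}$. By (1.8) and (3.1), $\Phi_m\le C^m$. Fekete's lemma gives the limit and the stated bound.

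Since $1\le\|F\|_\infty/\|F\|_J\le C^m$, the function $\mathcal P_{p,f}$ is nondecreasing and Lipschitz. It vanishes at 0, and it is positive at 1 by (1.8). So (2.3) has a unique solution.

By (1.3), the $m$-block marginals of $\mu_f$ and $\mu_{f'}$ agree within a factor $C\exp(m\|f-f'\|_\infty)$. Hence $|\mathcal P_{p,f}-\mathcal P_{p,f'}|\le3\|f-f'\|_\infty$. Continuity follows, because $\mathcal P_{p,f}(\theta)-(1-\theta)\beta$ increases with slope at least $\beta$. ∎

The next lemma is an instance of the duality between linear estimators and Gaussian priors; see [5] and [10].

**Lemma 3.2.** *Let $1\le p\le2$ or $p=\infty$. For every $\epsilon>0$ there is a real matrix $B$ such that*

$$(3.2)\qquad \max\big(\|I-B\|_{(0)},\ \epsilon\|B\|_{(1)}\big)\le\Phi(\theta)\,\epsilon^\theta.$$

*For every $1\le p\le\infty$, a diagonal matrix satisfies (3.2) with $\Delta$ in place of $\Phi$.*

*Proof.* For the last assertion, let $B$ be multiplication by the indicator of $\{w:\epsilon^2V(w,w)\le1\}$. This also settles $p=\infty$.

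Let $p\le2$, and let $\mathcal C$ be the compact convex set of positive semidefinite Hermitian matrices with diagonal entries at most 1. For $S\in\mathcal C$ put

$$Q=(I-B)S(I-B)^*+\epsilon^2BVB^*,\qquad \Psi(B,S)=\sum_w\mu(w)\,Q(w,w)^{p/2}.$$

The function $\Psi$ is convex and coercive in $B$. It is concave in $S$ because $p\le2$.

Given $S$, put $T=\epsilon^2V$ and choose $B=S(S+T)^{-1}$. Then

$$Q=S-S(S+T)^{-1}S=T-T(S+T)^{-1}T,$$

so $Q\le S$ and $Q\le\epsilon^2V$. Applying (2.2) to $F=Q^{1/2}$ gives $\Psi(B,S)\le(\Phi\epsilon^\theta)^p$.

By the minimax theorem [17], one $B$ satisfies this bound for all $S\in\mathcal C$. Taking $S=FF^*$ with $\|F\|_\infty\le1$ yields (3.2). Both norms are invariant under complex conjugation, so the real part of $B$ also satisfies (3.2). ∎

**Lemma 3.3.** *For $1\le p\le2$, we have $\Phi_m\le N_m\le Cm\,\Phi_m$.*

*Proof.* The first inequality is the three-lines theorem applied to $B(z)F$.

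For the second, choose an integer $1\le i_0\le Cm$ with $4^{i_0}\ge\max_wV_m(w,w)$. For $0\le i\le i_0$, take $B_i$ satisfying (3.2) with $\epsilon=2^{-i}$. We may take $B_0=0$, since $\|I\|_{(0)}=1$. We may take $B_{i_0}=I$, since (2.2) with $F=V_m^{1/2}$ gives $\|I\|_{(1)}\le\Phi_m2^{i_0(1-\theta)}$. The function

$$B(z)=\sum_{i=1}^{i_0}2^{i(\theta-z)}(B_i-B_{i-1})$$

has $B(\theta)=I$, and both suprema in (2.4) are at most $3i_0\Phi_m$. ∎

The advantage of $N$ over $\Phi$ is the following exact identity. The three-lines theorem has been used for product channels in population recovery [15], where a single probability is estimated.

**Lemma 3.4.** *For $1\le p\le2$, the constant $N(\theta)$ is multiplicative under products of measures.*

*Proof.* We first show that

$$(3.3)\qquad \|B_1\otimes B_2\|_{(i)}\le\|B_1\|_{(i)}\|B_2\|_{(i)},\qquad i=0,1.$$

For $i=1$ this follows from $\|B\|_{(1)}=\|BV^{1/2}\|_p$.

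For $i=0$ we use Maurey's change of density. Let $\mathcal G$ be the convex set of $g>0$ with $\sum_w\mu(w)g(w)^{-p/(2-p)}\le1$; if $p=2$, let $\mathcal G=\{1\}$. Hölder's inequality gives $\|F\|_p=\inf_{g\in\mathcal G}\|F\|_{L^2(g\mu)}$. The quantity $\|BF\|^2_{L^2(g\mu)}$ is bilinear in $g$ and $FF^*$, so the minimax theorem gives

$$\|B\|_{(0)}=\inf_{g\in\mathcal G}b(B,g),\qquad b(B,g)=\sup_{\|F\|_\infty\le1}\|BF\|_{L^2(g\mu)}.$$

Let $F$ be a field on the product with $\|F\|_\infty\le1$. For each $w_1$, the field $B_2F(w_1,\cdot)$ is a vector of length at most $b(B_2,g_2)$ in the Hilbert space $L^2(g_2\mu_2;\mathbb C^D)$. These vectors form a field in the variable $w_1$. Applying $B_1$ to it gives

$$b(B_1\otimes B_2,\,g_1\otimes g_2)\le b(B_1,g_1)\,b(B_2,g_2).$$

The weight $g_1\otimes g_2$ is admissible for the product measure, so (3.3) follows. Taking tensor products of the functions in (2.4) now shows that $N$ is submultiplicative.

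For the reverse inequality, consider the dual unit ball of $\|\cdot\|_{(i)}$. It is the closed convex hull of the functionals

$$B\mapsto\sum_w\mu(w)\langle(BF)(w),H(w)\rangle.$$

Here $H$ has norm at most 1 for the exponent conjugate to $p$, and $\|F\|_\infty\le1$ if $i=0$, while $\|F\|_J\le1$ if $i=1$. A tensor product of two such functionals has the same form. Thus the dual norms satisfy (3.3), and so do their interpolated norms.

Calderón's duality theorem says that, in finite dimensions, the dual of the interpolated norm is the interpolated norm of the duals ([1], Corollary 4.5.2). For each of the two measures, choose a functional of dual norm 1 whose value at $I$ is $N(\theta)$. Their tensor product has dual norm at most 1. Evaluating it at $I\otimes I$ proves supermultiplicativity. ∎

*Proof of Theorem 2.3.* For $p=\infty$ we have $\Phi_m(\theta)=\max_wV_m(w,w)^{\theta/2}$, which gives (i).

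For $p\le2$, Lemmas 3.1 and 3.4 and (1.5) give

$$|\log N_{m+m'}-\log N_m-\log N_{m'}|\le C.$$

The left side is zero for an iid source. Hence $m^{-1}\log N_m$ is within $C/m$ of its limit, and is constant in the iid case. By Lemma 3.3 the limit is $\mathcal P_{p,f}(\theta)$. ∎

## 4. The Error of the Estimator

Let $\mu=\mu_f$ and let $n$ be large. Write $\Xi$ for a factor of the form $\exp(C\sqrt{\log n\log\log n})$. By (1.6), the joint law of the segments is at most twice the product of their laws. In bounding the risk we may therefore treat them as independent.

For a real function $\varphi$ of $m\le M$ consecutive outputs,

$$(4.1)\qquad \mathrm{Var}(\mathrm{ave}\,\varphi)\le CM\,E\varphi^2/n'.$$

This follows from the Cauchy–Schwarz inequality for overlapping windows and from (1.6) for the others.

**Lemma 4.1.** *If $c_0$ is small enough, then with probability at least $1-n^{-1/2}$,*

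$$(4.2)\qquad \big|\log(\bar\mu[w]/\mu[w])\big|\le n^{-2c_1}\quad\text{for all }|w|\le M.$$

*Proof.* The functions $\chi_a$ are bounded and $\int\chi_aW_b\,d\lambda=\delta_{ab}$. Thus $\check\mu[w]$ is unbiased, and (4.1) gives $\sum_{|w|=\ell}\mathrm{Var}\,\check\mu[w]\le C^\ell M/n'$.

Choose $c_0<1/\beta$ so that this sum is at most $n^{-9/10}$ and $e^{-K\ell}\ge n^{-1/20}$. By Chebyshev's inequality, with the stated probability all errors of $\check\mu$ are at most $n^{-1/5}$. All errors of $\bar\mu$ on $A^\ell$ are then at most $3n^{-1/5}$. So its relative errors on words of length at most $\ell$ are at most $n^{-1/10}$.

For a longer word, write its probability as a product of conditional probabilities. By (1.3), shortening each conditioning word to $\ell-1$ letters changes each logarithm by at most $K\rho^\ell$. The left side of (4.2) is therefore at most $CM(n^{-1/10}+\rho^\ell)\le n^{-2c_1}$. ∎

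For the rest of this section, condition on a pilot satisfying (4.2). The matrices $J_m,V_m$ and all norms refer to $\mu^0$. Put

$$q(w)=\mu[w]/\mu^0[w],\qquad \kappa=\mathbf 1-q^{-1}.$$

The numbers $\kappa(w)$ are the Boolean cumulants mentioned in Section 1.

**Lemma 4.2.** *We have $\frac12\le q\le2$, $\|\kappa\|_\star\le C$, and $\|\kappa_m\|_\infty\le\Xi\rho^m$ for $m\le M$. The same bounds hold for $\bar q$ and $\bar\kappa$.*

*Proof.* The interaction $U_{\mu^0}$ equals $U_{\bar\mu}$ on words of length at most $k$ and vanishes on longer words. Put $\zeta=\exp(U_\mu-U_{\mu^0})-1$. By (1.4) and (4.2),

$$q(w)=\prod_I\big(1+\zeta(w_I)\big),\qquad |\zeta(w_I)|\le C\rho^{\max(|I|,k)}.$$

Since $M^2\rho^k\to0$, the bound on $q$ follows.

Say that a family of intervals *links* a word if every two adjacent positions lie in a common member of the family. Expand the product as a sum over families of intervals. Each family determines a unique division of $w$ into consecutive subwords, such that each member lies within one subword and each subword is linked. Comparing with $q=\mathbf 1+\kappa+\kappa\star\kappa+\cdots$, we get, for nonempty $w$,

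$$\kappa(w)=\sum_{\mathcal I\text{ links }w}\ \prod_{I\in\mathcal I}\zeta(w_I).$$

If $|w|=m\ge2$, the lengths in a linking family add up to at least $m$. There are at most $M^{2j}$ families with $j$ members. Splitting the sum at $j=m/k$, and using $CM^2\rho^k\le\frac12$, we obtain

$$|\kappa(w)|\le\sum_{j\ge1}(CM^2)^j\rho^{\max(m,jk)}\le4\rho^m(CM^2)^{m/k}.$$

The last factor is at most $\Xi$, and also at most $\rho^{-m/2}$. Finally, $\kappa_1=q_1$. The proof for $\bar\mu$ is the same. ∎

**Lemma 4.3.** *$V_l\otimes V_{l'}\le C^kV_{l+l'}$.*

*Proof.* Write $\mathcal J_\nu(\eta)=\int|W\eta|^2/W\nu$. Let $\nu$ be the product of the $l$-block and $l'$-block marginals of $\mu^0$. The $(l+l')$-block marginal is $\psi\nu$, where $C^{-1}\le\psi\le C$ and $\psi$ depends only on $i\le2k$ sites around the cut.

Let $\nu'$ be the product of three measures: the marginal of $\mu^0$ to the left of these sites, the uniform measure on them, and the marginal to their right. By (1.4), applied to $\mu^0$, both $\nu$ and $\psi\nu$ agree with $\nu'$ within a factor $C^k$.

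The quadratic form $\mathcal J_{\nu'}$ is a tensor product whose middle factor is $G^{\otimes i}$. This factor has condition number at most $C^k$, and multiplication by $\psi$ acts on it alone. Hence

$$u^*J_{l+l'}u=\mathcal J_{\psi\nu}(\psi u\nu)\le C^k\mathcal J_\nu(u\nu)=C^k\,u^*(J_l\otimes J_{l'})u.$$

Now invert the matrices. ∎

**Lemma 4.4.** *Let $\kappa^\circ=E\tilde\kappa$. Then*

$$\|\kappa-\bar\kappa\|_\star\le n^{-c_1},\qquad \|\kappa^\circ-\kappa\|_\star\le\rho^M,\qquad \mathrm{Cov}(\tilde\kappa_m)\le\Xi\,n^{-1}V_m.$$

*Proof.* By (1.7), $J_m$ is the second moment matrix of $\pi_m$ under $\mu^0$, and the mean of $\pi_m$ under $\mu$ is $J_mq_m$. Therefore $\tilde d$ has mean $d=q-\bar q$. Since $q\le2$, the second moment matrix of $V_m\pi_m$ under $\mu$ is at most $2V_m$. By (4.1),

$$\mathrm{Cov}(\tilde d_m)\le\tau V_m,\qquad \tau=CM/n'.$$

We have $\|d\|_\star\le CMn^{-2c_1}$ and $\|\bar q^{-1}\|_\star\le C$. The first two assertions follow from the Neumann series

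$$q^{-1}=\sum_{j\ge0}(-1)^j\,\bar q^{-1}\star(d\star\bar q^{-1})^{\star j},$$

because, by independence, $\mathbf 1-\kappa^\circ$ is its partial sum up to $j_0$.

The vector $\tilde\kappa_m$ is a signed sum of at most $M^C$ tensor products. Each has at most $2j_0+1$ independent factors $Z_i$, which are functions of words of lengths $l_i$ adding up to $m$. Their means $z_i$ satisfy $\|z_i\|_\infty\le C$, so $z_iz_i^*\le CV_{l_i}$ by (2.1). Their covariances $S_i$ satisfy $S_i\le\tau V_{l_i}$. Consequently

$$\mathrm{Cov}\Big(\bigotimes_iZ_i\Big)=\bigotimes_i(z_iz_i^*+S_i)-\bigotimes_iz_iz_i^*\le C\tau\bigotimes_iV_{l_i}\le C^k\tau V_m.$$

The last step uses Lemma 4.3 at most $2j_0$ times. The covariance of a sum of $T$ vectors is at most $T$ times the sum of their covariances. This proves the third assertion. ∎

*Proof of Theorem 2.2 (i).* Put $\Lambda=\Lambda_p(f)$ and $\theta=2\Lambda$. By Lemmas 2.1, 3.1 and 4.2, the constant $\Phi_m(\theta)$ of $\mu^0$ is at most $C\rho^{-m(1-\theta)}$. Apply Lemma 3.2 with $\epsilon=n^{-1/2}\rho^{-m}$. It shows that the minimum of (2.5) is at most $Cn^{-\Lambda}$, for every $m\le M$.

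Lemmas 4.2 and 4.4 now bound the bias:

$$\|B_m\kappa_m^\circ-\kappa_m\|_p\le\Xi\rho^m\|I-B_m\|_{(0)}+\rho^M\le\Xi n^{-\Lambda}.$$

Let $s(w)$ be the standard deviation of $(B_m\tilde\kappa_m)(w)$. By Lemma 4.4,

$$\|s\|_p\le\Xi n^{-1/2}\|B_m\|_{(1)}\le\Xi n^{-\Lambda}.$$

By the inequalities of Chebyshev and Hoeffding, the median in Step 4 lies within $2s(w)$ of the mean, except with probability $e^{-R/8}$. There are at most $2r^M$ words. So this holds for all words with probability at least $1-n^{-1/2}$; assume that it does. Truncation cannot increase the error, by the first assertion of Lemma 4.4. Thus

$$\|\hat\kappa_m-\kappa_m\|_p\le\Xi n^{-\Lambda},\qquad \|\hat\kappa-\kappa\|_\star\le2Mn^{-c_1}.$$

Since $\|q\|_\star\le2(M+1)$, the second bound and a Neumann series give $\frac14\le\hat q\le4$. Now use the identity

$$\hat q-q=\hat q\star(\hat\kappa-\kappa)\star q.$$

By stationarity of $\mu^0$, it gives $\|\hat q_m-q_m\|_p\le8M^2\,\Xi n^{-\Lambda}$ for all $m\le M$. With (1.3), this yields $\|f^\sharp-f\|_{L^p(\mu^0)}\le\Xi n^{-\Lambda}$.

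The choice in Step 5 at most doubles this error and adds $1/n$. Inequality (1.2) transfers the bound to $L^p(\mu)$. The exceptional events have probability at most $2n^{-1/2}$, and the loss on them is at most $2K$. ∎

## 5. A Matching Lower Bound

**Theorem 5.1.** *Assume (A2), and let $1\le p\le\infty$. If $\mathcal U\subset\mathcal H_K$ is relatively open in the sup-norm and $f\in\mathcal U$, then the minimax $L^p$ risk over $\mathcal U$ is at least $n^{-\Lambda_p(f)-o(1)}$.*

Together with part (i) of Theorem 2.2, this proves part (ii).

The functions $x\mapsto f(x_0,\dots,x_i,1,1,\dots)$ belong to $\mathcal H_K$ and converge uniformly to $f$ as $i\to\infty$. By continuity of $\Lambda_p$, it suffices to treat a potential $f_0\in\mathcal U$ that depends on finitely many coordinates. Let $\mu_0$ be its Gibbs state, extended to two-sided sequences, and put $\theta=2\Lambda_p(f_0)$. In this section, norms of fields refer to $\mu_0$.

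**Choice of a field.** Fix $\delta>0$, and then a large integer $b$. By (2.3), there is a field $F_1$ on $A^b$ such that

$$\|F_1\|_\infty=\rho^b,\qquad \|F_1\|_J=e^{-s},\qquad \|F_1\|_p\ge e^{-\delta b-\theta s}$$

for some $s$. By (2.1), $s\ge b\beta$. Replacing $F_1$ by $(\mathrm{Re}\,F_1,\mathrm{Im}\,F_1)$ makes it real. This preserves the lengths of its rows and does not increase $\|F_1\|_J$.

In this section $k$ is a fixed integer that exceeds both $b$ and the Markov order of $\mu_0$. Put $j=\lceil(\log n)/(2s)\rceil$. Let $\mathcal W$ be the set of words

$$1^k\;2a\;2v_1\;2v_2\cdots2v_j\;2^k,\qquad a\in\{1,2\},\quad v_i\in A^b,$$

where $1^k$ and $2^k$ denote runs of one letter. These words have length $L=2k+2+j(b+1)$. They end in 2, and the run $1^k$ occurs in them only at the beginning. Hence:

(5.1) A sequence that begins with $1^k$ cannot begin with a nonempty proper suffix of a word of $\mathcal W$. In particular, distinct occurrences of words of $\mathcal W$ never overlap.

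Define a field $F$ on $A^L$, vanishing off $\mathcal W$, by

$$\mu_0[w]\,F(w)=e^{-3\delta bj}(-1)^a\bigotimes_{i=1}^j\mu_0[v_i]F_1(v_i).$$

The sign ensures that $\sum_w\mu_0[w]F(w)=0$.

By (1.5), $\mu_0$ agrees on $A^L$, within a factor $C^{j+k}$, with the product of its marginals on the blocks $v_i$ and on the remaining single sites. Use the substitution from the proof of Lemma 3.1. It shows that each of the three norms of $e^{3\delta bj}F$ is within a factor $C^{j+k}$ of the $j$-th power of the same norm of $F_1$. Here $C$ does not depend on $b$, so we may assume $e^{\delta b}\ge\max(C,1/\rho)$. Since $bj\le(\log n)/(2\beta)+b$, we obtain

$$(5.2)\qquad \|F\|_\infty\le C'e^{-\delta bj}\rho^L,\qquad \|F\|_J\le C'e^{-\delta bj}n^{-1/2},\qquad \|F\|_p\ge\frac{1}{C'}\,n^{-\theta/2-5\delta/(2\beta)}.$$

Constants $C'$ may depend on everything except $n$. Note that $L\asymp\log n$, and that $e^{-\delta bj}$ decays faster than every power of $L$.

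**The alternatives.** Call $u=F\xi$, with $\xi\in\mathbb R^D$, *admissible* if $\|u\|_\infty\le L\|F\|_\infty$. Write $u_t=u(X_t,\dots,X_{t+L-1})$, and define

$$(5.3)\qquad dP_u=\prod_{t=1-L}^{n-1}(1+u_t)\,d\mu_0.$$

**Lemma 5.2.** *For large $n$ and every admissible $u$, the measure $P_u$ is a probability. Its marginal on the sites $0,\dots,n-1$ is that of $\mu_{f_u}$, for a potential $f_u\in\mathcal U$. Moreover,*

$$(5.4)\qquad \sum_{t=0}^{L-1}(f_u-f_0)(\sigma^tx)=\log(1+u(w))\quad\text{for }w\in\mathcal W,\ x\in[w1^k].$$

*Proof.* All words of $\mathcal W$ have the same first $k$ and last $k$ letters. By the Markov property, the conditional $\mu_0$-law of a window of length $L$, given its complement, is proportional to $\mu_0[w]$ on $\mathcal W$. So $u_t$ has conditional mean zero given the complement of its window.

Expand a finite product $\prod_t(1+u_t)$, and integrate it against a function of an interval of sites. A term containing two overlapping windows vanishes by (5.1). Any other term that contains a window disjoint from the interval integrates to zero. Thus the total mass is 1, and windows disjoint from an interval do not affect the marginal on it. Using all windows that meet a given interval therefore defines consistent marginals of a stationary measure $\mu_u$.

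Put

$$h(x)=1+\sum_{t=1-L}^{-1}E_{\mu_0}(u_t\mid X_0X_1\cdots=x).$$

This depends on the first $L-1$ coordinates, and $|h-1|\le L\|u\|_\infty$. For $m\ge3L$, the Markov property gives

$$\mu_u[x_0\cdots x_{m-1}]=\mu_0[x_0\cdots x_{m-1}]\;h(x)\prod_{t=0}^{m-L}\big(1+u(\sigma^tx)\big)\;h'(x_{m-L+1}\cdots x_{m-1}),$$

where $h'$ is the analogous factor at the right end. Divide by the same formula for $x_1\cdots x_{m-1}$. We find that $\mu_u$ is the Gibbs state of the normalized potential

$$f_u=f_0+\log(1+u)+\log h-\log h\circ\sigma.$$

The difference $f_u-f_0$ depends on $L$ coordinates. By (5.2),

$$\|f_u-f_0\|_\rho\le CL\rho^{-L}\|u\|_\infty\to0,$$

so $f_u\in\mathcal U$. Finally, (5.1) shows that $h=1$ on $[1^k]$, and that $u(\sigma^tx)=0$ for $0<t<L$ when $x\in[w]$ with $w\in\mathcal W$. This gives (5.4). ∎

**Lemma 5.3.** *For large $n$, at every admissible $u=F\xi$, the Fisher information of $Y_0,\dots,Y_{n-1}$ about $\xi$ in any unit direction $e$ is at most 1.*

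*Proof.* Put $v=Fe$ and $Z_t=v_t/(1+u_t)$. By (5.3), the score is the conditional expectation of $\sum_tZ_t$ given the observations, under $P_u$.

Fix one residue class of $t$ modulo $2L$. Let $\mathcal O$ be the $\sigma$-field generated by the hidden symbols outside the windows of this class. These windows are separated by $L$ sites. Given $\mathcal O$, they are therefore independent, together with their outputs.

Let $\nu$ be the conditional law of one such window. By (1.5), and since $L\|u\|_\infty\to0$, it agrees with $\mu_0$ on $A^L$ within a factor $C$. On $\mathcal W$, all other factors of (5.3) that meet the window equal 1. Hence

$$\nu(w)=c\,\mu_0[w](1+u(w)),\qquad w\in\mathcal W,$$

with an $\mathcal O$-measurable constant $c\le C$. It follows that $Z_t\nu=c\,v\mu_0$ as signed measures on $A^L$.

Let $Z_t'$ be the conditional expectation of $Z_t$ given $\mathcal O$ and the outputs at all sites. Given $\mathcal O$, the variables $Z_t'$ of the class are independent and have mean zero. Their conditional second moments are

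$$c^2\int\frac{|W(v\mu_0)|^2}{W\nu}\le C\|F\|_J^2.$$

Their sum thus has second moment at most $C(n/L)\|F\|_J^2$. Conditioning on the observations alone does not increase this moment. Adding the $2L$ classes by the triangle inequality bounds the information by $CnL\|F\|_J^2$. This tends to zero by (5.2). ∎

*Proof of Theorem 5.1.* We use a translation form of the van Trees argument (cf. [8]). Let $\varphi$ be the standard normal density on $\mathbb R^D$, and put

$$g(\xi)=\min\big\{1,\ (L-\|F\xi\|_\infty/\|F\|_\infty)_+\big\}.$$

This function is 1-Lipschitz, and $\int g^2\varphi\ge1-2r^Le^{-(L-1)^2/2}\ge\frac12$. Give $\xi$ the prior density proportional to $g^2\varphi$. Then $u=F\xi$ is admissible almost surely.

Consider the square root of the joint density of $\xi$ and the observations. By Lemma 5.3, its derivative in $\xi$ in any unit direction has $L^2$ norm at most $\sqrt2\,(1+\frac12)+\frac12<3$. Translating $\xi$ by $1/6$ in that direction therefore changes the joint law by at most $\frac12$ in total variation.

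Let $\hat u(w)$ be any function of the observations, and put $Z=\hat u(w)-u(w)$. Take the direction of the row $F(w)$. Then the laws of $Z$ and $Z+|F(w)|/6$ are within $\frac12$ in total variation. It follows that $|Z|\ge|F(w)|/12$ with probability at least $\frac14$. So $E|Z|\ge|F(w)|/48$ for every $w$, and Jensen's inequality gives

$$(5.5)\qquad E\|\hat u-u\|_p\ge\|F\|_p/48.$$

Now let $\hat f$ be an estimator. For $w\in\mathcal W$, average $\sum_{t<L}(\hat f-f_0)\circ\sigma^t$ over $[w1^k]$ with respect to $\mu_0$. Truncate the result to $[-1,1]$ and call it $\log(1+\hat u(w))$. Set $\hat u=0$ off $\mathcal W$. By (5.4), stationarity, and $\mu_0[w]\le C'\mu_0[w1^k]$,

$$\|\hat u-u\|_p\le C'L\,\|\hat f-f_u\|_{L^p(\mu_0)}.$$

On cylinders of length $M=\lceil\beta^{-1}\log n\rceil$, the ratio $\mu_u/\mu_0$ lies between $(1-\|u\|_\infty)^{M+L}$ and $(1+\|u\|_\infty)^{M+L}$. Both tend to 1, so (1.2) applies. Combining it with (5.2) and (5.5), we see that the Bayes risk of $\hat f$ is at least

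$$(C'\log n)^{-1}\,n^{-\theta/2-5\delta/(2\beta)}-C/n.$$

Since $\delta$ is arbitrary, the theorem follows. ∎

## 6. Remark on the Step-Length Selection

A step-length that varies from word to word would keep a word $w$ of length $m$ when its standard error $(V_m(w,w)/n)^{1/2}$ is below $\rho^m$, and discard it otherwise. This is the diagonal matrix of Lemma 3.2. The corresponding pressure is

$$\mathcal P^{\rm d}_{p,f}(\theta)=\lim_m m^{-1}\log\Delta_m(\theta).$$

By (1.5) and Lemma 3.1, the limit exists and $|\log\Delta_m-m\mathcal P^{\rm d}_{p,f}|\le C$. Let $\Lambda^{\rm d}_p(f)$ solve (2.3) with $\mathcal P^{\rm d}$ in place of $\mathcal P$. By (3.1), $\Lambda^{\rm d}_p\le\Lambda_p$, with equality for $p=\infty$.

**Theorem 6.1.** *Assume (A1) and (A2).*

(i) *For the noiseless channel, $\Lambda_p(f)=\Lambda^{\rm d}_p(f)$ for all $f$ and $p$.*

(ii) *Let $\mu_f$ be iid and $1\le p\le2$. Then $\Lambda_p(f)=\Lambda^{\rm d}_p(f)$ if and only if*

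$$(6.1)\qquad V_1(a,b)=0\quad\text{whenever}\quad V_1(a,a)\ne V_1(b,b).$$

*Proof.* Suppose that the channel is noiseless, or that $\mu_f$ is iid and (6.1) holds. Then $V_m$ is block diagonal, with polynomially many blocks in $m$, and within each block its diagonal varies by a factor of at most 2. In the first case $V_m$ is diagonal, and we group its entries dyadically. In the second case we use the level sets of the diagonal of $V_1^{\otimes m}$.

Let $\Pi$ be the projection on one block. The field $F=\Pi V_m^{1/2}$ has $\|F\|_J\le1$. Testing (2.2) on these fields shows that $\Delta_m/\Phi_m$ grows at most polynomially. Hence the two pressures agree.

Suppose now that $\mu_f$ is iid and (6.1) fails. Write $V=V_1$, $v_a=V(a,a)$ and $\Delta=\Delta_1(\theta)$, where $0<\theta<1$. After relabelling the alphabet,

$$\eta=V(1,2)(v_1^{-1}-v_2^{-1})\ne0.$$

The weights $\omega_a=\mu_f[a]\,v_a^{p\theta/2}\Delta^{-p}$ add up to 1. Let $H$ be the matrix whose only nonzero entries are $H_{12}=1/(\eta\omega_1)$ and $H_{21}=-1/(\eta\omega_2)$. Define

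$$h(z)=\frac{\theta^2-z^2}{4-z^2},\qquad B(z)=\mathrm{diag}\big(v_a^{(\theta-z)/2}\big)\,\big(I+\epsilon h(z)(H-I)\big).$$

This function is allowed in (2.4), and $h(it)$ is real with $h(it)\ge\theta^2/4$.

To compute $\|B(it)\|_{(0)}$, it suffices to take fields with unit rows, since appending columns can only increase $\|BF\|_p$. For such a field,

$$\sum_a\omega_a\,\mathrm{Re}\langle(HF)(a),F(a)\rangle=0.$$

Expansion to first order in $\epsilon$ therefore gives, uniformly in $t$,

$$\|B(it)\|_{(0)}=\Delta\,\big(1-\epsilon h(it)+O(\epsilon^2)\big).$$

On the other boundary the field is $V^{1/2}$. The first-order term is proportional to $\sum_a\omega_a(HV)(a,a)/v_a-1$, which is zero. Thus $\|B(1+it)\|_{(1)}=\Delta\,(1+O(\epsilon^2))$ uniformly in $t$.

For small $\epsilon>0$ we get $N_1(\theta)<\Delta_1(\theta)$. By Theorem 2.3, $\mathcal P_{p,f}<\mathcal P^{\rm d}_{p,f}$ on $(0,1)$, and so $\Lambda_p>\Lambda^{\rm d}_p$. ∎

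**Remark 6.2 (missing symbols).** Let each symbol be seen with probability $s\in(0,1)$ and erased otherwise. At an iid source with marginal $(\pi_a)$,

$$V_1(a,b)=s^{-1}\big(\delta_{ab}/\pi_a-(1-s)\big),\qquad \Lambda_\infty=\frac{\beta}{2\beta+\log\big(1+\frac{1-\pi_{\min}}{s\,\pi_{\min}}\big)}.$$

Condition (6.1) holds only for the uniform marginal. At every other iid source, and for $p\le2$, the minimax exponent is strictly larger than the word-by-word exponent $\Lambda_p^{\rm d}$.

**Remark 6.3 (no noise).** Here $V_m(w,w)=1/\mu_f[w]$. For $p<\infty$, equation (2.3) becomes

$$P_{\rm top}\big((1-p\Lambda)f\big)=p(1-2\Lambda)\beta,$$

where $P_{\rm top}$ is the ordinary pressure. For $p=\infty$ we have $\alpha(f)\le\|f\|_\infty$. Thus $\Lambda_\infty(f)$ exceeds the value $\beta/(2\beta+2K/(1-\rho))$ conjectured to be optimal in [9].

**Remark 6.4 (the range $2<p<\infty$).** Theorem 5.1 holds for these $p$. With the diagonal part of Lemma 3.2, Section 4 shows that Procedure 2.4 attains the exponent $\Lambda^{\rm d}_p(f)$. The two bounds agree for the noiseless channel. For a general channel we have not determined the exponent in this range, because the concavity used in Lemma 3.2 fails.
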